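# How Fast Can Optimal Margin Distribution Clustering Converge?

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal margin distribution clustering (ODMC) relaxes the search for one labeling to a search for a mixture of labelings. Zhang and Zhou (2018a) bounded its duality gap after $T$ iterations by $O(1/\sqrt T)$, with a constant that is exponential in the sample size $m$ under the usual balance constraint. In this paper, we determine how far this guarantee can be improved in the worst case. We assume that the kernel is bounded by one and that large margins are penalized no more than small ones, and we write $\Lambda=2\lambda/(1-\theta)^2$ for the effective weight of the loss.

Specifically, we show that $T$ labelings always suffice for relative error $(\sqrt{1+\Lambda}-1)^2/T$, and that both the rate and the constant are optimal as $T\to\infty$. For each large $T$ we construct a data set and a balance constraint on which no method that reweights one labeling per iteration does asymptotically better, however it chooses the labelings. Some constraint is necessary, since without one the error drops to $O(\Lambda/(T\log T))$. Moreover, for $\Lambda\ge1$ and any balance constraint, both the relaxation and the original mixed-integer program can be solved to relative error $\epsilon\le1$ in time $2^{O(\Lambda/\epsilon)}\mathrm{poly}(m)$. Under Gap-ETH, this exponent is optimal for both, up to a constant factor.

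## Introduction

Margin-based clustering looks for a labeling of the data on which a supervised learner performs well. Maximum margin clustering (MMC) uses the support vector machine as the learner (Xu et al. 2005), while ODMC uses one that also controls the spread of the margins (Zhang and Zhou 2018a). Both lead to mixed-integer programs over a set $\mathcal B$ of candidate labelings. ODMC is trained through the minimax relaxation of Li et al. (2009; 2013), which learns a convex combination of the matrices $K\odot yy^\top$, $y\in\mathcal B$, where $K$ is the kernel matrix.

Earlier work on the cost of such problems falls into two groups. The first gives upper bounds. Li et al. (2013) analyzed a cutting-plane method that adds one labeling per iteration. Zhang and Zhou (2018a) proved that stochastic mirror descent has expected gap $O(1/\sqrt T)$, with a constant proportional to $|\mathcal B|\sqrt{\log|\mathcal B|}$, and suggested importance sampling as a way to accelerate it. They later used mirror prox in the semi-supervised setting (2018b). General results give $O(1/T)$ error with $T$ components, either by Maurey's sampling argument (Pisier 1981) or greedily, given an oracle for the best component (Teo et al. 2010; Jaggi 2013; Jin, Yang, and Mahdavi 2013).

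The second group gives lower bounds. Zhang, Saha, and Vishwanathan (2010) showed that cutting-plane methods for supervised SVMs can need $\Omega(1/\epsilon)$ iterations, and Jaggi (2013) gave a similar bound for sparse optimization over a simplex. For hard-margin clustering without a balance constraint, Karnin et al. (2011) gave an $m^{O(1/\gamma^2)}$-time algorithm at margin $\gamma$ and a nearly matching conditional lower bound.

These results do not determine the rate of ODMC. Its components all come from one kernel matrix, and the algorithm may use any balanced labeling to correct the errors of the others. In fact, when all labelings are allowed, we show that an $\Omega(1/T)$ bound on the best mixture is false.

In this paper, we determine the worst-case cost of ODMC in both labelings and time. The results assume a kernel bounded by one and loss parameter $0<\nu\le1$.

- **Labelings.** The worst-case relative error of the best mixture of $T$ labelings is $(1-o(1))(\sqrt{1+\Lambda}-1)^2/T$ (Theorems 1 and 2). The lower bound is unconditional. It uses the linear kernel and a balance constraint chosen according to $\Lambda$. It covers cutting-plane methods, and it covers the mirror descent of ODMC under any rule for sampling the updated labeling.
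- **Time.** For $\Lambda\ge1$ and balance constraints, relative error $\epsilon\le1$ is attainable in time $2^{O(\Lambda/\epsilon)}\mathrm{poly}(m)$, and under Gap-ETH the exponent cannot be improved beyond a constant factor (Theorems 3 and 4). Both statements also hold for the unrelaxed problem.

After the preliminaries, we prove the sharp rate and then turn to running time. We close by examining the role of the balance constraint.

## Preliminaries

Let $x_1,\dots,x_m$ be the feature vectors, with $\|x_i\|\le1$, and let $\mathbb E_i$ denote the average over $i$. The set $\mathcal B\subseteq\{\pm1\}^m$ is nonempty. A *balance constraint* is the choice $\mathcal B=\{y:|\sum_iy_i|\le\beta\}$.

ODMC has parameters $\lambda>0$, $0\le\theta<1$ and $\nu$. We assume $0<\nu\le1$ throughout, which covers all values used by Zhang and Zhou (2018a). Put
$$\Lambda=\frac{2\lambda}{(1-\theta)^2},\qquad r=\frac{1+\theta}{1-\theta},\qquad \ell(t)=\tfrac12(1-t)_+^2+\tfrac\nu2(t-r)_+^2 .$$
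Dividing $w$ by $1-\theta$ and the objective by $(1-\theta)^2$ preserves relative errors and turns their mixed-integer program into
$$P=\min_{y\in\mathcal B}\min_w J(y,w),\qquad J(y,w)=\tfrac12\|w\|^2+\Lambda\,\mathbb E_i\ell(y_iw^\top x_i).$$

### Minimax relaxation

Let $\psi(a)=\min_t\{at+\Lambda\ell(t)\}$. It equals $a-a^2/(2\Lambda)$ for $a\ge0$ and $ra-a^2/(2\nu\Lambda)$ for $a<0$. For $a\in\mathbb R^m$ define
$$v(a,y)=\mathbb E_i\,a_iy_ix_i,\qquad G(a,y)=\mathbb E_i\psi(a_i)-\tfrac12\|v(a,y)\|^2 .$$
This is the dual objective of ODMC, with the two multipliers of each instance merged into one signed variable. We omit the auxiliary box on the multipliers, which is meant to be inactive. For a distribution $\mu$ on $\mathcal B$, convex duality gives
$$F(\mu):=\max_a\mathbb E_{y\sim\mu}G(a,y)=\min_{(w_y)}\Big\{\tfrac12\mathbb E_{y\sim\mu}\|w_y\|^2+\Lambda\,\mathbb E_i\ell(f_i)\Big\},\tag{1}$$
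where $f_i=\mathbb E_{y\sim\mu}\,y_iw_y^\top x_i$ is the relaxed margin. By convexity, letting one labeling appear several times with different weight vectors does not lower this minimum.

The relaxation has value $R=\min_\mu F(\mu)$. The duality gap $F(\mu)-\min_{y\in\mathcal B}G(a,y)$ is at least $F(\mu)-R$. Taking $w=0$ and $a_i\equiv\Lambda/(1+\Lambda)$ shows that $R$, $P$ and every $F(\mu)$ lie in $[\frac{\Lambda}{2(1+\Lambda)},\frac\Lambda2]$.

The optimizers in (1) satisfy $a_i=-\Lambda\ell'(f_i)$ and $w_y=v(a,y)$. Write $\rho^2=\mathbb E_\mu\|w_y\|^2$. Since $(\ell')^2\le2\ell$ and $\ell'$ is 1-Lipschitz, we have
$$\mathbb E_ia_if_i=\rho^2,\qquad \rho^2+\mathbb E_ia_i^2/\Lambda\le2F(\mu),\tag{2}$$
$$\Lambda\ell(t)\le\Lambda\ell(f_i)-a_i(t-f_i)+\tfrac\Lambda2(t-f_i)^2\quad\text{for all }t.\tag{3}$$
If $\mu$ is optimal, then $(\mu,a)$ is a saddle point, because the maximizer $a$ is unique. In that case every $y$ in the support of $\mu$ maximizes $\|v(a,y)\|$ over $\mathcal B$.

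### Label generation

Call $\mu$ *$T$-generated* if it is constant, possibly zero, outside some set of at most $T$ labelings. A cutting-plane method that has collected $T$ labelings returns such a $\mu$. The mirror descent of ODMC starts from the uniform distribution and, in each iteration, rescales one coordinate and renormalizes. Hence its first $T$ iterates and their average are $T$-generated, whichever coordinates and step sizes are used.

## Optimal rate of label generation

In this section, we state matching upper and lower bounds and then build the hard data set in three steps.

### Upper bound

The upper bound is Maurey's argument with an optimized shrinkage of the weight vectors.

**Theorem 1.** *For any data, any $\mathcal B$ and any $\mu$, the empirical distribution $\hat\mu$ of $T$ independent draws from $\mu$ satisfies $\mathbb E F(\hat\mu)\le(1+\Gamma_T)F(\mu)$, where*
$$\Gamma_T=\frac{\Lambda^2}{\big(\sqrt{T+\Lambda}+\sqrt{T+T\Lambda}\big)^2}\le\frac{(\sqrt{1+\Lambda}-1)^2}{T}.$$

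*Proof.* If $\rho=0$, then $F(\mu)=\Lambda/2$ and the claim is trivial. Otherwise put $t=\Lambda\,\mathbb E_if_i^2/\rho^2\in(0,\Lambda]$. Give each sampled labeling $y$ the weight vector $sw_y$. The new $i$-th margin has mean $sf_i$ and variance at most $s^2(\rho^2-f_i^2)/T$. By (2) and (3),
$$\mathbb EF(\hat\mu)-F(\mu)\le\frac{\rho^2}2\Big[(1-s)^2(1+t)+s^2\,\frac{\Lambda-t}T\Big].$$
By (2) and the Cauchy–Schwarz inequality, $2F(\mu)\ge\rho^2(1+1/t)$. Minimizing over $s$ therefore bounds the relative excess by
$$\frac{t(\Lambda-t)}{T(1+t)+\Lambda-t}.$$
This vanishes at $t=\Lambda$. For $t<\Lambda$ its reciprocal is $\frac1\Lambda\big(\frac{T+\Lambda}t+\frac{T+T\Lambda}{\Lambda-t}\big)$, which is at least $1/\Gamma_T$ by Cauchy–Schwarz. □

For $T=1$ this gives $P/R\le(2+\Lambda)^2/(4+4\Lambda)$, the Kantorovich constant, and this is the exact worst-case integrality gap. To see it, let all $x_i$ be the same unit vector and let $\beta=bm$ have the parity of $m$. Mixing all labelings of sum $\beta$ gives $R\le\frac{\Lambda}{2(1+\Lambda b^2)}$, whereas $P=\frac\Lambda2\big(1-\frac{\Lambda b^2}{1+\Lambda}\big)$. Now let $b^2\to1/2$.

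### Lower bound

**Theorem 2.** *Fix the ODMC parameters, $b_0\in(0,1)$ and $\epsilon>0$. For every sufficiently large $T$, there are $m=T^{O(1)}$ points in a Euclidean unit ball and a balance constraint with $|\beta/m-b_0|\le\epsilon$ such that every $T$-generated $\mu$ satisfies*
$$\frac{F(\mu)-R}{R}\ge\frac1T\left(\frac{\Lambda^2b_0^2(1-b_0^2)}{1+\Lambda b_0^2}-\epsilon\right).$$
*When $1+\Lambda b_0^2=\sqrt{1+\Lambda}$, the fraction in parentheses equals $(\sqrt{1+\Lambda}-1)^2$.*

The plan is to make the optimal labelings behave like independent random vectors of bias $b\approx b_0$. Any $T$ of them then leave margin fluctuations of order $T^{-1/2}$. An algorithm could cancel these by altering a few labels, so the kernel must make alterations costly. Giving each optimal labeling its own feature would make the cost too small, because the features share one unit of norm. We instead use only $T^{o(1)}$ features, and encode in the kernel a circuit that generates the labelings.

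We borrow small-bias sets (Naor and Naor 1993), polynomials that match a periodic sign pattern near the mean (Aspnes et al. 1994; Alman and Williams 2017), and the fourth moment method (Berger 1997). Encoding gates by quadratic penalties is also a standard device.

Fix an odd $q\ge3$ and a $q$-periodic function $h_0:\mathbb Z\to\{\pm1\}$ with mean $b\in(0,1)$ over a period. Such values $b$ are dense in $(0,1)$. Fix $\bar a\ne\Lambda/2$ with $\Lambda/(1+\Lambda b^2)<\bar a<\Lambda$, and define $\tau>0$ by
$$\tau^2b^2=\bar a(1-\bar a/\Lambda).\tag{4}$$
Then $\tau<\bar a$. Asymptotic notation below refers to $T\to\infty$ with these quantities fixed, and is uniform over instances and labelings.

### Nearly independent labelings

Let $n=\lceil C\log T\rceil$ for a large constant $C=C(q)$. Let $d=\lfloor n/20\rfloor$ and $U=\{\pm1\}^d$, and write $u^A=\prod_{j\in A}u_j$. Choose distinct sets $A_1,\dots,A_n\subseteq\{1,\dots,d\}$ such that the vectors $\sigma(u)=(u^{A_1},\dots,u^{A_n})$ satisfy
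$$|\sigma(u)^\top\sigma(u')|<n/3\qquad(u\ne u').\tag{5}$$
The inner product depends only on $u\odot u'$. So by Hoeffding's inequality, random sets fail with probability at most $2^{d+1}e^{-n/18}+n^22^{-d}<1$.

Let $\xi$ be uniform on $\{-\frac{q-1}2,\dots,\frac{q-1}2\}^n$, and put
$$X_u=\xi^\top\sigma(u),\qquad \chi_u=h_0(X_u)-b,\qquad\Omega=\{\xi:|\mathbb E_u\chi_u|\le1/n\},$$
where $\mathbb E_u$ averages over $U$. The substitution $\xi\mapsto\xi\odot\sigma(u')$ turns $X_u$ into $X_{u\odot u'}$, so it preserves $\Omega$.

**Lemma 1.** *If $C$ is large enough, then for large $T$:*

*(a) the variables $\chi_u$ are 4-wise independent, with mean $0$ and variance $1-b^2$;*

*(b) $|\mathbb E_\xi\,\chi_u\varphi(X_{u'})|\le T^{-2}$ for all $u\ne u'$ and all $\varphi:\mathbb Z\to[-1,1]$;*

*(c) $\Pr(\xi\notin\Omega)\le T^{-2}$ and $|U|\ge T^2$.*

*Proof.* (a) By (5), any four of the vectors $\sigma(u)$ have a strictly diagonally dominant Gram matrix, so they have a nonzero $4\times4$ minor. A nonzero determinant of a $4\times4$ sign matrix is $\pm8$ or $\pm16$, which is invertible modulo $q$. The four values $X_u$ are therefore independent and uniform modulo $q$.

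(b) Let $\Phi(x)=\mathbb Ee^{\mathrm ix\xi_1}$, and let $\vartheta=2\pi j/q$ with $0<j<q$. We have $|\Phi(x)|=1$ only on $2\pi\mathbb Z$, and $2\vartheta\notin2\pi\mathbb Z$. By compactness, $|\Phi(\vartheta+x)\Phi(\vartheta-x)|\le\zeta$ for all $x$ and some $\zeta=\zeta(q)<1$.

The vectors $\sigma(u)$ and $\sigma(u')$ agree in more than $n/3$ places and differ in more than $n/3$ places. Hence $|\mathbb Ee^{\mathrm i(\vartheta X_u+xX_{u'})}|\le\zeta^{n/3}$. Fourier inversion in $x$ gives the same bound for $|\mathbb Ee^{\mathrm i\vartheta X_u}1_{X_{u'}=t}|$. Summing over the at most $qn$ values of $t$ and the $q-1$ frequencies of $h_0-b$ gives the bound $q^2n\zeta^{n/3}\le T^{-2}$.

(c) By (a) and Chebyshev's inequality, $\Pr(\xi\notin\Omega)\le n^2/|U|$, and this is at most $T^{-2}$ for large $C$. □

Next we replace $h_0$ by the sign of a low-degree polynomial. Let $L=\lceil n^{2/3}\rceil$ and
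$$p(t)=\pm\prod_j\frac{t-j-1/2}{qn},$$
where $j$ runs over the integers in $[-L,L)$ with $h_0(j)\ne h_0(j+1)$. Choose the sign so that $h=\operatorname{sign}p$ agrees with $h_0$ on the integers in $[-L,L]$. For all $\xi$ and $u$,
$$\gamma\le|p(X_u)|\le1,\qquad\text{where }\gamma=(2qn)^{-2L}=T^{-o(1)}.$$
The second moment of $X_u$ is at most $q^2n=o(L^2)$, whether we average over $\xi$ or over $u$. The latter uses that the sets $A_l$ are distinct. Consequently,
$$\mathbb E_uh(X_u)=b+o(1)\ \ (\xi\in\Omega),\qquad \mathbb E_\xi\chi_uh(X_u)=1-b^2+o(1)\ \ (u\in U).\tag{6}$$

### A kernel that enforces the labelings

As a function of $u$, $p(X_u)$ is a linear combination of monomials $u^A$ in which $A$ is a symmetric difference of at most $2L$ of the sets $A_l$. Let $\mathcal F$ consist of all singletons and all nonempty initial segments of these sets $A$. The *wires* are the following $\pm1$-valued functions of $u$:

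- the constant $-1$;
- $u^A$ and $-u^A$, for each $A\in\mathcal F$;
- the four functions $\min(su^{A'},s'u_j)$ with $s,s'\in\{\pm1\}$, for each $A\in\mathcal F$ with $|A|\ge2$, where $j=\max A$ and $A'=A\setminus\{j\}$.

Their number $S$ satisfies $d\le S=O(d(n+1)^{2L})=T^{o(1)}$. Let $c^u\in\{\pm1\}^S$ list their values at $u$. Every wire has mean at most $0$ over $u$, and the sum of the entries of $c^u$ does not depend on $u$.

The wires satisfy
$$u^A+(-u^A)=0,\qquad 2\min(su^{A'},s'u_j)=su^{A'}+s'u_j+ss'u^A+(-1).$$
Treating each wire as an unknown, including the constant one, gives a homogeneous integer system $Mc=0$. It has at most $S$ rows, each of squared norm at most $8$. Thus $W=(I-M^\top M/(8S))^{1/2}$ is well defined, $\|W\|\le1$, and $Wc^u=c^u$.

**Lemma 2.** *For every $c\in[-1,1]^S$ there is $u\in U$ such that, after possibly negating $c$,*
$$\|Wc\|^2\le S-\|c-c^u\|_1/(32S^2).$$

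*Proof.* We first show that the sign vectors solving the system are exactly the $\pm c^u$. Negate a solution if necessary so that its constant wire is $-1$, and read $u$ from the singleton wires. If the wires for $u^{A'}$ and $u_j$ are correct and the wire for $u^A$ is wrong, the right side of the second equation is $0$ or $-4$, while the left side is $\pm2$. By induction on $|A|$, all wires are correct.

Now let $\hat c$ be a sign vector nearest to $c$, and put
$$D=S-\|Wc\|^2=(S-\|c\|^2)+\|Mc\|^2/(8S).$$
We have $\|c-\hat c\|^2\le\|c-\hat c\|_1\le S-\|c\|^2$. If $M\hat c=0$, this proves the claim. Otherwise
$$1\le\|M\hat c\|^2\le2\|Mc\|^2+16S\|c-\hat c\|^2\le16SD,$$
and any $u$ works because $\|c-c^u\|_1\le2S$. □

For each $\xi$, form a vector $p_\xi\in\mathbb R^S$ from the Fourier expansion of $u\mapsto p(X_u)$. Place the coefficient of $u^A$ on the wire $u^A$, minus the constant term on the constant wire, and zero elsewhere. Then $p_\xi^\top c^u=p(X_u)$, and $\|p_\xi\|\le1$ by Parseval's identity.

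The data set has one instance for each $\xi\in\Omega$ and $k=\lfloor|\Omega|/S^2\rfloor$ instances for each wire. Thus $m=(1+o(1))q^n=T^{O(1)}$. The *intended labeling* $y^u$ gives instance $\xi$ the label $h(X_u)$, and gives each copy of wire $j$ the label $c^u_j$.

The substitution $\xi\mapsto\xi\odot\sigma(u)$ preserves $\Omega$ and multiplies the Fourier coefficient at $A$ by $u^A$. This has two consequences. First, $\beta:=\sum_iy_i^u$ does not depend on $u$. We use this $\beta$ in the balance constraint, and (6) gives $\beta/m=b+o(1)$. Second, there is a vector $\varpi\in[-1,1]^S$, independent of $u$, with
$$\frac1m\sum_{\xi\in\Omega}y^u_\xi\,p_\xi=\varpi\odot c^u.$$

Put $\omega=S^{-3}$ and $\eta=\gamma S^{-6}$, and let $e_j$ be the $j$-th basis vector. Attach to the two kinds of instances the vectors
$$z_\xi=(\tau,\ \eta p_\xi,\ 0),\qquad z_j=\Big(\tau,\ \frac mk(\omega-\eta\varpi_j)e_j,\ \frac mk\,\omega We_j\Big)$$
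in $\mathbb R\times\mathbb R^S\times\mathbb R^S$. Since $m/k=O(S^2)$, each is within $o(1)$ of $(\tau,0,0)$. Write $V(y)=\mathbb E_iy_iz_i$. Then
$$V(y^u)=(\tau\beta/m,\ \omega c^u,\ \omega c^u),$$
whose norm $\rho_0$ does not depend on $u$.

**Lemma 3.** *Let $\kappa=\omega\eta\gamma=T^{-o(1)}$. For every $y\in\mathcal B$ there is $u\in U$ such that, after possibly negating $y$,*
$$\|V(y)\|^2\le\rho_0^2-\kappa\Delta,$$
*where $\Delta$ is the fraction of instances on which $y$ and $y^u$ differ.*

*Proof.* Let $c_j$ be the average label of the copies of wire $j$, and take $u$ and the sign from Lemma 2. Put $\delta_1=\|c-c^u\|_1$, and let $\delta_2m$ be the number of $\xi$ with $y_\xi\ne y^u_\xi$. Then $\Delta\le\delta_1+\delta_2$.

The vector $\iota=\frac1m\sum_\xi(y_\xi-y^u_\xi)p_\xi$ satisfies $\|\iota\|\le2\delta_2$ and $\iota^\top c^u\le-2\gamma\delta_2$. With $\iota'=\iota-\varpi\odot(c-c^u)$ we have
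$$V(y)=(\tau\,\mathbb E_iy_i,\ \omega c+\eta\iota',\ \omega Wc),$$
$$c^\top\iota'\le-2\gamma\delta_2+3\delta_1,\qquad\|\iota'\|^2\le8\delta_2+4\delta_1.$$
Bounding the first block by the balance constraint and the third by Lemma 2 gives
$$\|V(y)\|^2\le\rho_0^2-(4\omega\eta\gamma-8\eta^2)\delta_2-\Big(\frac{\omega^2}{32S^2}-6\omega\eta-4\eta^2\Big)\delta_1 .$$
Since $\eta=\omega\gamma S^{-3}$, both coefficients are at least $\kappa$ for large $S$. □

### Recovering the data set

We now scale the vectors $z_i$ so that the uniform mixture of the intended labelings is exactly optimal. Let
$$\phi_i=\mathbb E_u\,y_i^uz_i^\top V(y^u)=\tau^2b\,\mathbb E_uy_i^u+o(1),$$
and choose $a_i$ to solve
$$a_i(1-a_i/\Lambda)=\phi_i.\tag{7}$$
For an instance $\xi$, (6) gives $\phi_i=\tau^2b^2+o(1)$. Since $\bar a$ is a simple root in (4), we can take $a_i=\bar a+o(1)$. For a wire instance, $\phi_i$ is bounded and at most $o(1)$. We take the larger root, which is bounded and at least $\Lambda-o(1)$.

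In both cases $a_i>\|z_i\|$ for large $T$. Our data set is
$$x_i=z_i/a_i .$$
It lies in the unit ball, and $v(a,y)=V(y)$.

**Lemma 4.** *For this data set, $R=\mathbb E_i\psi(a_i)-\frac12\rho_0^2=\frac12\bar a+o(1)$.*

*Proof.* Averaging (7) gives $\rho_0^2=\mathbb E_i(a_i-a_i^2/\Lambda)$. By Lemma 3 and weak duality,
$$R\ge\mathbb E_i\psi(a_i)-\tfrac12\rho_0^2=\tfrac12\mathbb E_ia_i.$$
Conversely, mix the $y^u$ uniformly, with weight vectors $V(y^u)$. The margins are $\phi_i/a_i=1-a_i/\Lambda$, so the objective in (1) is $\frac12\rho_0^2+\mathbb E_ia_i^2/(2\Lambda)=\frac12\mathbb E_ia_i$. Finally, the wire instances form an $o(1)$ fraction of the data. □

### Proof of Theorem 2

Let $\mu$ be constant outside a set $\mathcal T$ of at most $T$ labelings. Lemma 3 assigns some $u$ to each $y\in\mathcal T$. Let $U_0\subseteq U$ be a set of exactly $T$ elements containing all of these. We bound $F(\mu)$ from below by perturbing $a$ in a direction determined by $U_0$.

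Set $g_\xi=\frac1T\sum_{u\in U_0}\chi_u(\xi)$, and set $g_i=0$ on wire instances. By Lemma 1(c), for a bounded function of $\xi$ extended by zero to the wires, the average $\mathbb E_i$ equals $(q^n/m)\,\mathbb E_\xi$ up to $O(T^{-2})$. Lemma 1(a) then gives
$$|g_i|\le2,\qquad\mathbb E_ig_i^2=\frac{1-b^2+o(1)}T,\qquad\mathbb E_ig_i^4=O(T^{-2}).\tag{8}$$
Let $t=\Lambda\tau^2b/\bar a^2$ and $a_i'=a_i(1-tg_i)$. Then
$$v(a',y)=V(y)-tN(y),\qquad\text{where }N(y)=\mathbb E_ig_iy_iz_i .$$

*Intended labelings.* On an instance $\xi$,
$$y^u_\xi z_\xi^\top V(y^u)=\tau^2(\beta/m)h(X_u)+\omega\eta|p(X_u)|,$$
which is a bounded function of $X_u$ alone. By Lemma 1(b) and (6),
$$V(y^u)^\top N(y^u)=\begin{cases}\big(\tau^2b(1-b^2)+o(1)\big)/T,&u\in U_0,\\ O(T^{-2}),&u\notin U_0.\end{cases}\tag{9}$$
In the same way, the first coordinate of $N(y^u)$ is $O(1/T)$. The rest of $N(y^u)$ has norm at most $\eta\,\mathbb E_i|g_i|=o(T^{-1/2})$. Hence $\|N(y^u)\|^2=o(1/T)$.

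*Labelings in $\mathcal T$.* Take $y\in\mathcal T$, with $u\in U_0$ and $\Delta$ from Lemma 3. Negating $y$ does not change $\|v(a',y)\|$. By (8) and Hölder's inequality,
$$\|V(y)-V(y^u)\|=O(\Delta),\qquad\|N(y)-N(y^u)\|=O(T^{-1/2}\Delta^{3/4}).$$
For all labelings, $\|V\|=O(1)$ and $\|N\|=O(T^{-1/2})$. So the quantity $-2tV^\top N+t^2\|N\|^2$ differs by $O(T^{-1/2}\Delta^{3/4})$ between $y$ and $y^u$. This is offset by the term $-\kappa\Delta$ of Lemma 3, because
$$\sup_{\Delta\ge0}\big\{O(T^{-1/2}\Delta^{3/4})-\kappa\Delta\big\}=O(T^{-2}\kappa^{-3})=o(1/T).$$
Together with (9), this yields
$$\|v(a',y)\|^2\le\rho_0^2-\frac{2t\tau^2b(1-b^2)-o(1)}T.\tag{10}$$

*Other labelings.* For every $y$, $\|v(a',y)\|=\tau|\mathbb E_iy_i|+o(1)$. For large $T$, the set $\mathcal B\setminus\mathcal T$ contains at least half of all sign vectors, so the mean of $(\mathbb E_iy_i)^2$ over it is at most $2/m$. The mean of $\|v(a',y)\|^2$ over this set is thus $o(1)$, while $\rho_0\to\tau b>0$. It follows that (10) also holds on average over $y\sim\mu$.

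*The term $\psi$.* The values $a_i'$ are bounded, and by (8) only an $O(T^{-2})$ fraction of them are negative. Expanding $\psi$ and using (7),
$$\mathbb E_i\psi(a_i')=\mathbb E_i\psi(a_i)-t\,\mathbb E_ig_i\phi_i-\frac{t^2}{2\Lambda}\mathbb E_ia_i^2g_i^2+O(T^{-2}).$$
By (9) and $|U|\ge T^2$, we have $\mathbb E_ig_i\phi_i=\mathbb E_uV(y^u)^\top N(y^u)=O(T^{-2})$.

Combining these estimates with (8) and Lemma 4 gives
$$F(\mu)\ge\mathbb E_{y\sim\mu}G(a',y)\ge R+\frac{1-b^2}T\Big(t\tau^2b-\frac{t^2\bar a^2}{2\Lambda}-o(1)\Big).$$
Substituting $t$ and dividing by $R$,
$$\frac{F(\mu)-R}R\ge\frac1T\Big(\frac{\Lambda\tau^4b^2(1-b^2)}{\bar a^3}-o(1)\Big).$$
As $\bar a$ decreases to $\Lambda/(1+\Lambda b^2)$, (4) gives $\tau/\bar a\to1$, and the constant tends to $\Lambda^2b^2(1-b^2)/(1+\Lambda b^2)$. Choosing $b$ close to $b_0$ and then $\bar a$ close to this limit completes the proof. □

Theorems 1 and 2 show that, in the worst case and for large $T$, no choice of $T$ labelings improves on independent sampling from an optimal mixture, even in the leading constant.

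## Optimization

Counting labelings ignores the cost of finding them. In this section, we give an algorithm whose cost does not involve $|\mathcal B|$, and then a matching conditional lower bound. The kernel matrix is the input. We treat eigendecomposition and convex quadratic programming as polynomial-time primitives.

### Finding a violated labeling

We work in the span of the data. There $\Sigma=\mathbb E_ix_ix_i^\top$ is invertible and has trace at most $1$. Let $\mathcal E=\{z:z^\top\Sigma^{-1}z\le1\}$. By Cauchy–Schwarz,
$$v(a,y)^\top\Sigma^{-1}v(a,y)\le\mathbb E_ia_i^2.\tag{11}$$
We search the top eigenspace, in the spirit of subspace enumeration (Arora, Barak, and Steurer 2010). Use coordinates in an eigenbasis of $\Sigma$, ordered by decreasing eigenvalue. Let $\mathcal N_k$ consist of the vectors of $\ell_1$-norm at most $1$ whose first $k$ coordinates are multiples of $1/k$ and whose other coordinates vanish.

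**Lemma 5.** *We have $|\mathcal N_k|\le8^k$, and every $z\in\mathcal E$ is within squared distance $2/k$ of $\mathcal N_k$.*

*Proof.* The size is at most $2^k\binom{2k}k$. For $z\in\mathcal E$, Cauchy–Schwarz gives $\|z\|_1\le\sqrt{\operatorname{tr}\Sigma}\le1$. Rounding the first $k$ coordinates toward zero costs at most $1/k$ in squared distance. Dropping the others costs at most the $(k+1)$-st eigenvalue, which is at most $1/k$. □

Algorithm 1 is a conditional gradient method that uses this search. Under a balance constraint, each maximization in step 3 is done by sorting.

**Algorithm 1** Label generation by enumeration

1. Set $k=\lceil4\Lambda/\epsilon\rceil$, and let $\mu$ be a point mass on any $y\in\mathcal B$.
2. Solve (1) to obtain $F=F(\mu)$, $a$ and $\rho$.
3. For each $z\in\mathcal N_k$, find $y_z\in\mathcal B$ maximizing $z^\top v(a,y_z)$. Let $y$ be the $y_z$ with the largest $\|v(a,y_z)\|$.
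4. Set $g=\frac12(\|v(a,y)\|^2-\rho^2)$. If $g\le\epsilon F/2$, output $(\mu,a)$.
5. Set $\zeta=\min(g/F,1)$ and $\eta=\zeta/(12\Lambda)$. Replace $\mu$ by $(1-\eta)\mu+\eta\delta_y$ and return to step 2.

### Convergence rate

**Theorem 3.** *Let $\Lambda\ge1$ and $0<\epsilon\le1$, and let $\mathcal B$ be a balance constraint. Algorithm 1 stops after $O(\Lambda/\epsilon+\Lambda\log(1+\Lambda))$ iterations and $2^{O(\Lambda/\epsilon)}\mathrm{poly}(m)$ time, with duality gap at most $\epsilon F(\mu)$. Within the same time bound, one can find $y\in\mathcal B$ and $w$ with $J(y,w)\le(1+\epsilon)P$.*

*Proof.* Let $\alpha^2=\mathbb E_ia_i^2$, and let $v^*$ be a longest vector among the $v(a,y')$, $y'\in\mathcal B$. By (11) and Lemma 5, some $z\in\mathcal N_k$ has $\|v^*-\alpha z\|^2\le2\alpha^2/k$. Then
$$\|v(a,y_z)\|^2\ge2\alpha z^\top v(a,y_z)-\alpha^2\|z\|^2\ge\|v^*\|^2-\|v^*-\alpha z\|^2 .$$
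The duality gap equals $\frac12(\|v^*\|^2-\rho^2)$. By (2), it is at most $g+\alpha^2/k\le g+\epsilon F/2$. This proves the guarantee at termination. It also shows that $\zeta\ge\frac12\max(\epsilon,1-R/F)$ whenever step 5 is reached.

In step 5, keep the old weight vectors and give the new labeling the vector $v=v(a,y)$. By (2) and (3), the new value is at most
$$F-\eta g+\tfrac12\Lambda\eta^2(\|v\|+\rho)^2\le F-\eta g+2\Lambda\eta^2(g+2F)\le F-\tfrac12\eta g\le F\Big(1-\frac{\zeta^2}{24\Lambda}\Big).$$
So $s=\ln(F/R)$, which starts at most $\ln(1+\Lambda)$, falls by at least $\max(\epsilon,\min(s,1))^2/(384\Lambda)$ per iteration. It reaches $1$ in $O(\Lambda\log(1+\Lambda))$ iterations, and goes from $2^{-j}$ to $2^{-j-1}$ in $O(\Lambda2^j)$ iterations. Once $s\le\epsilon$, at most $O(\Lambda/\epsilon)$ iterations remain. Summing gives the iteration bound, and each iteration uses at most $8^k$ sorts.

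For the unrelaxed problem, let $(y^*,w^*)$ be optimal and put $H=I+\Lambda\Sigma$. Applying (2) and (11) to the point mass on $y^*$ gives
$$w^{*\top}\Sigma^{-1}w^*+\Lambda\|w^*\|^2\le2\Lambda P,\quad\text{that is,}\quad H^{1/2}w^*\in\sqrt{2\Lambda P}\,\mathcal E.\tag{12}$$
One of the first $O(\log(1+\Lambda))$ values $\hat P=\Lambda/2,\Lambda/4,\dots$ lies in $[P,2P]$. For each of these values, try every $w\in\sqrt{2\Lambda\hat P}\,H^{-1/2}\mathcal N_k$. By (3), the optimality of $w^*$ and Lemma 5, one candidate satisfies
$$J(y^*,w)\le P+\tfrac12\|H^{1/2}(w-w^*)\|^2\le P+4\Lambda P/k\le(1+\epsilon)P.$$
For fixed $w$, $J(y,w)$ is affine in $y\in\{\pm1\}^m$, so the best $y\in\mathcal B$ is found by sorting. □

### Time cost

The Gap Exponential Time Hypothesis, or Gap-ETH (Dinur 2016; Manurangsi and Raghavendra 2017), states that there are $\delta,c_0>0$ with the following property. No $O(2^{c_0n})$-time algorithm distinguishes satisfiable 3-CNF formulas with $n$ clauses from those in which every assignment violates at least $\delta n$ clauses. Its randomized version extends the next theorem to randomized algorithms.

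**Theorem 4.** *Assume Gap-ETH. There is an absolute constant $c>0$ such that, for any fixed ODMC parameters, no algorithm estimates $R$ to relative error $\epsilon$ in time $2^{c\Lambda/\epsilon}\mathrm{poly}(m)$ for all small $\epsilon$. The same holds for $P$. Both statements hold for the linear kernel and any choice of balance parameter $\beta\ge0$.*

*Proof.* We use the classical not-all-equal reduction to cuts (see Papadimitriou and Yannakakis 1991). The link between cuts and longest signed sums is familiar from $L_1$-PCA (Kim and Klabjan 2017).

Represent truth values by signs. Add a global variable $o$ and a variable $t_C$ for each clause. For $C=l_1\vee l_2\vee l_3$, form the triples $(l_1,l_2,t_C)$ and $(-t_C,l_3,o)$. Let the matrix $B$ map an assignment $s$ to the $6n$ pairwise differences within triples. A triple contributes $8$ to $\|Bs\|^2$ if its entries are not all equal, and $0$ otherwise.

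By symmetry we may set $o=-1$. With the best $t_C$, a satisfied clause then contributes $16$ and a violated clause contributes $8$. So $\max_s\|Bs\|^2=8n(1+\mathrm{val})$, where $\mathrm{val}$ is the largest satisfiable fraction of clauses.

Let $d_j$ count the occurrences of variable $j$ in the differences, and let $B_j$ be the $j$-th column. Then $\sum_jd_j=12n$, $\|B_j\|\le d_j$, and $\|Bs\|^2\le2\sum_jd_js_j^2$ for all real $s$. Take as data $d_j$ copies of each of $\pm B_j/d_j$. Thus $m=24n$ and $\|\Sigma\|\le1/(6n)$.

Every $\mathbb E_iy_ix_i$ has the form $Bs/(12n)$ with $\|s\|_\infty\le1$, and every sign vector $s$ arises from an exactly balanced $y$. By convexity,
$$Q:=\max_{y\in\mathcal B}\|\mathbb E_iy_ix_i\|^2=\frac{1+\mathrm{val}}{18n}.$$
The dual vector $a_i\equiv\Lambda/(1+\Lambda Q)$ gives $R\ge\Lambda/(2+2\Lambda Q)$. For an upper bound, take a maximizing $y$ and $w=\Lambda\,\mathbb E_iy_ix_i$, and use $\ell(t)\le\frac12(1-t)^2$. Together these give
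$$1-\Lambda Q\le\frac{2R}\Lambda\le\frac{2P}\Lambda\le1-\Lambda Q+\frac{\Lambda^2Q}{6n}.$$
For $n\ge\Lambda/\delta$, the last term is at most $\Lambda\delta/(54n)$. The intervals for $\mathrm{val}=1$ and for $\mathrm{val}\le1-\delta$ are then at least $\Lambda\delta/(27n)$ apart. Since $2P/\Lambda\le1$, relative error $\epsilon=\Lambda\delta/(60n)$ distinguishes them. With $c=c_0\delta/120$ this takes time $2^{c_0n/2}\mathrm{poly}(n)$, a contradiction. □

An explicitly listed near-optimal mixture yields such an estimate through (1), so the bound also applies to finding one. Under Gap-ETH, a time budget of $N\cdot\mathrm{poly}(m)$ therefore buys worst-case relative error of order $\Lambda/\log N$, with or without the relaxation.

## The role of the balance constraint

The balance constraint is tight at every intended labeling in Theorem 2. The next result shows that no such example exists without a constraint. Its proof uses stratified sampling as in Makovoz (1996).

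**Proposition 1.** *If $\mathcal B=\{\pm1\}^m$ and $T\ge16$, some mixture of at most $T$ labelings has relative error $O(\Lambda/(T\log T))$.*

*Proof.* Let $\mu$ be optimal. All $w_y$ in its support have norm $\rho$, so as in (12), $H^{1/2}w_y\in\sqrt{2\Lambda R}\,\mathcal E$. Put $k=\lfloor\log_8(T/2)\rfloor$. Partition the support into at most $T/2$ cells according to the point of $\sqrt{2\Lambda R}\,\mathcal N_k$ nearest to $H^{1/2}w_y$. From a cell of mass $p$, draw $\lceil Tp/2\rceil$ independent weight vectors and let them share that mass equally. This gives at most $T$ vectors $w_t$, with masses $p_t\le2/T$.

The sum $\hat f_i=\sum_tp_t|w_t^\top x_i|$ has mean at least $f_i$. Comparing each draw with the center of its cell, and using $\Lambda\Sigma\preceq H$ and Lemma 5, gives
$$\Lambda\,\mathbb E_i\operatorname{Var}\hat f_i\le\frac2T\cdot\frac{4\Lambda R}k.$$
The function $\ell_0(t)=\frac12(1-t)_+^2$ is nonincreasing and has a 1-Lipschitz derivative. Hence the expectation of $\ell_0(\hat f_i)$ is at most $\ell(f_i)+\frac12\operatorname{Var}\hat f_i$.

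It remains to choose the labels, which can be done separately for each $i$. Start from the signs of $w_t^\top x_i$, which give margin $\hat f_i$. If $\hat f_i>1$, flip these signs one at a time until the margin is at most $1$. Each flip moves it by at most $4\rho/T$, so the resulting loss is at most $8\rho^2/T^2$. The expected objective is therefore at most $R\,(1+4\Lambda/(Tk)+16\Lambda/T^2)$. □

The constraint also determines whether the relaxation is affected by the spread of the margins at all.

**Proposition 2.** *Let $\mu$ be optimal, and suppose that every labeling in its support stays in $\mathcal B$ when any one label is flipped. Then no relaxed margin exceeds $r$, and $\mu$ is also optimal for the minimax relaxation of MMC with the squared hinge loss $\ell_0$ and the same weight $\Lambda$.*

*Proof.* For $y$ in the support, flipping $y_i$ cannot increase $\|v(a,y)\|$, so $a_iy_iw_y^\top x_i\ge0$. Averaging gives $a_if_i\ge0$. If $f_i>r$, then $a_i=-\Lambda\ell'(f_i)<0$, a contradiction. Hence $a_i=-\Lambda\ell_0'(f_i)$ for all $i$, and the saddle point conditions hold for $\ell_0$. □

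## Conclusions

For kernels bounded by one and $\nu\le1$, we have determined how far the convergence guarantee of ODMC can be improved. Measured in labelings, the optimal worst-case relative error is asymptotically $(\sqrt{1+\Lambda}-1)^2/T$. Measured in time, for $\Lambda\ge1$, balance constraints and under Gap-ETH, the cost of relative error $\epsilon$ is $2^{\Theta(\Lambda/\epsilon)}\mathrm{poly}(m)$, the same as for the unrelaxed problem.

Both lower bounds use the linear kernel and data sets that grow with the target accuracy, so they leave room for faster convergence on particular data. Two questions remain open: whether a greedy method attains the sharp constant, and what the exact rate is when the labels are unconstrained.
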